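\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\Ot}{\widetilde O}
\newcommand{\En}{\mathcal E}
\newcommand{\Va}{\mathcal V}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MM}{MM}
\DeclareMathOperator{\sgn}{sgn}

\title{Kemeny's constant in almost quadratic time:\\
relative error $n^{-3/2}$ for unweighted graphs\\
and $n^{-1.24}$ for polynomially weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kemeny's constant measures how long a random walk needs, on average, to find a vertex drawn from its stationary distribution. Abiad, Carmona, Encinas, Jim\'enez and Samperio showed that, on a connected undirected network with $n$ vertices, it can be approximated with relative error $\epsilon$ in time $\Ot(n^2\epsilon^{-2})$. We show that almost quadratic time suffices for errors well below $1/n$. For unweighted graphs we give a randomized algorithm with running time $(n^2+\sqrt n/\epsilon)\,n^{o(1)}$, which is $n^{2+o(1)}$ for every $\epsilon\ge n^{-3/2}$. For networks with polynomially bounded conductances, a variant that uses fast rectangular matrix multiplication takes time $n^{2+o(1)}$ for $\epsilon\ge n^{-1.24}$ and time $O(n^{2.1})$ for $\epsilon\ge n^{-3/2}$. On dense inputs, the best earlier published bound known to us is almost quadratic only for $\epsilon\ge n^{-2/3}$.
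\end{abstract}

\section{Introduction}

Kemeny's constant $K(G)$ of a connected undirected network $G$ is the expected number of steps that a random walk takes to hit a target sampled from the stationary distribution. It does not depend on where the walk starts, and it is a standard index of how well connected a network is. If $G$ has $n$ vertices, one matrix inversion gives $K(G)$ exactly~\cite{WDM}. This takes $O(n^3)$ operations, or $O(n^{2.372})$ with fast matrix multiplication~\cite{VXXZ}.

Faster algorithms return $K(G)$ up to a factor $1\pm\epsilon$. Let $m$ be the number of edges, and let $\Ot$ hide powers of $\log n$. Xu \emph{et al.}~\cite{XSZKZ} combined Hutchinson's trace estimator with a Laplacian solver and obtained time $\Ot(m\epsilon^{-2})$. Bini \emph{et al.}~\cite{BDKM} used Hutch++~\cite{MMMW}, which with such a solver takes time $\Ot(m/\epsilon)$. There are also recent estimators whose efficiency depends on the structure of the graph, based on spanning forests~\cite{LLLW} or, for the related Kirchhoff index, on multilevel Monte Carlo~\cite{HFKS}.

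Abiad \emph{et al.}~\cite{ACEJS} addressed dense networks. They sparsify $G$, solve $n$ Laplacian systems approximately, and evaluate a variational expression at the solutions. The cost is $O(n^2\log^{1+o(1)}n)$ for fixed $\epsilon$, and $\Ot(n^2\epsilon^{-2})$ in general. The best dependence on $\epsilon$ that we can read off from a published result in this regime comes from the effective resistance algorithm of Chu \emph{et al.}~\cite{CGPSSW}. It gives time $(n^2+n\epsilon^{-3/2})n^{o(1)}$; see Subsection~\ref{sec:compare}.

We ask how much accuracy almost quadratic time can provide. Our first contribution, Theorem~\ref{thm:cost}(a), is a randomized algorithm for unweighted graphs with running time
\[
\bigl(n^2+\sqrt n/\epsilon\bigr)\,2^{O(\sqrt{\log n})}.
\]
It does not use fast matrix multiplication. In time $n^{2+o(1)}$ it reaches relative error $n^{-3/2}$, whereas an average of $n^2$ independent samples of constant relative variance has error of order $1/n$.

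Our second contribution, Theorem~\ref{thm:cost}(b), covers networks in which the ratio between any two conductances is at most $n^{O(1)}$. For every integer $1\le q\le n$ we obtain time
\[
\Ot\bigl(\MM(n,q)+n^{2/3}\epsilon^{-4/3}/q+\sqrt n/\epsilon\bigr),
\]
where $\MM(n,q)\ge n^2$ is the cost of multiplying an $n\times n$ matrix by an $n\times q$ matrix. A suitable $q$ makes this $n^{2+o(1)}$ for all $\epsilon\ge n^{-1.24}$ (Corollary~\ref{cor:numbers}).

Both results keep the variational expression of~\cite{ACEJS}, but evaluate it on $G$ itself. In Section~\ref{sec:structure} we choose the right-hand sides so that the solutions satisfy an $\ell_1$ bound along the edges. In Section~\ref{sec:algorithm} this bound lets us solve all the systems accurately by sampling. Two independent sets of solutions then remove the bias of the variational expression, and it remains to estimate the energy of an explicit matrix.

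Several ingredients come from earlier work. The $\ell_1$ bound extends the localization theorem of Schild, Rao and Srivastava~\cite{SRS}, sharpened in~\cite{GNS}, and is proved by the same kind of entropy argument. Wavelets adapted to a tree appear in~\cite{SKS}. Sampling inside expanders while keeping the degrees exact is from~\cite{ACKQWZ,JS}, and iteration with randomly compressed products is studied in~\cite{LW}. For weighted networks we use CountSketch~\cite{CCF} and a splitting of columns as in~\cite{YZ}. Closest in spirit are Li and Sachdeva~\cite{LS} and Li and Yang~\cite{LY}, who use $\ell_1$ bounds, and in the latter case a variational identity with sampled corrections, to estimate resistances and count spanning trees.

\section{Preliminaries}\label{sec:prelim}

A \emph{network} $G=(V,E,c)$ is a connected simple undirected graph with $n\ge2$ vertices and positive conductances $c_{uv}$ on its edges. We call it a \emph{graph} if all conductances equal $1$. Throughout, the conductances of the input lie in $[1,n^{C_0}]$ for a fixed $C_0$. Since $K(G)$ is invariant under scaling, this restricts only their ratios. Running times count arithmetic operations on real numbers. We write $a\lesssim b$ for $a\le b\log^{O(1)}n$, and we may assume that $n$ is large.

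Let $k$ be the vector of weighted degrees, $D=\operatorname{diag}(k)$, $\vol(S)=\sum_{v\in S}k_v$ and $\pi=k/\vol(V)$. Let $L$ be the Laplacian and $L^\#$ its group inverse. With $b_{uv}=e_u-e_v$, the effective resistance is $R(u,v)=b_{uv}^\top L^\#b_{uv}$. Foster's identity states that $\sum_{uv\in E}c_{uv}R(u,v)=n-1$. By~\cite{WDM},
\begin{equation}\label{eq:K}
K:=K(G)=\tr\Bigl(L^\#\Bigl(D-\frac{kk^\top}{\vol(V)}\Bigr)\Bigr)
=\frac12\sum_{u,v}\pi_uk_vR(u,v).
\end{equation}
Equivalently, $K$ is the sum of the reciprocals of the nonzero eigenvalues of $D^{-1/2}LD^{-1/2}$. These are at most $2$, so $K\ge(n-1)/2$.

For a matrix $F$ we write $F_i$ for its $i$th row. We put $\langle F,F'\rangle=\tr(F^\top F')$ and $\|F\|_{1,2}^2=\sum_i\|F_i\|_1^2$. If $Y$ has rows indexed by $V$ and at most $n$ columns, we define
\[
\En(Y)=\langle Y,LY\rangle=\sum_{uv\in E}c_{uv}\|Y_u-Y_v\|_2^2,
\qquad
\Va(Y)=\sum_{uv\in E}c_{uv}\|Y_u-Y_v\|_1^2 .
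\]
We call $\En(Y)$ the \emph{energy} of $Y$. Both quantities are squares of seminorms, and $\Va(Y)\le n\En(Y)$. An \emph{incidence matrix} is a matrix whose rows are multiples of vectors $b_{uv}^\top$, where $uv$ need not be an edge.

We use four known algorithms. Each fails with probability at most $n^{-C}$, for any prescribed constant $C$.
\begin{enumerate}
\item[(T1)] A consistent symmetric diagonally dominant system with $s$ nonzero entries can be solved with relative error $\beta$ in the energy norm in time $\Ot(s\log(1/\beta))$~\cite{ST,KS}.

\item[(T2)] In time $\Ot(n^2)$ one can compute numbers $\bar R(u,v)\in[R(u,v),2R(u,v)]$ for all pairs. In time $\Ot(m+n/\delta^2)$ one can compute a network on $V$ with $\Ot(n/\delta^2)$ edges whose Laplacian lies between $(1-\delta)L$ and $(1+\delta)L$~\cite{SS}. For a small constant $\delta$, its approximate Cholesky factorization~\cite{KS} gives a symmetric operator $P$ with $\frac34L^\#\preceq P\preceq\frac54L^\#$ that can be applied in time $\Ot(n)$.

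\item[(T3)] Given a network with $h$ edges and a vertex set $W$, one can compute in time $\Ot(h)$ a Laplacian on $W$ with $\Ot(|W|)$ edges that lies between $\frac12$ and $2$ times the Schur complement onto $W$~\cite{DKPRS}.

\item[(T4)] Given $\phi>0$ and a possibly disconnected unweighted graph with $h$ edges, one can partition its vertices in time $\Ot(h/\phi)$ so that $O(\phi h\log^3n)$ edges join different parts. Moreover, in each part $W$, every $S\subset W$ is joined to $W\setminus S$ by at least $\phi\min\{\vol(S),\vol(W\setminus S)\}$ edges, with volumes measured in the whole given graph~\cite{SW}.
\end{enumerate}
Recall that the Schur complement onto $W$ preserves resistances within $W$. Its quadratic form is the minimum energy of an extension, attained by the harmonic one. In particular, when padded with zeros it is dominated by the full Laplacian.

All calls to (T1)--(T4) occur during preprocessing. We assume that they succeed, and account for their failure in Theorem~\ref{thm:error}. We say that a random estimate \emph{has error} $\sigma$ if its mean square deviation from the target is at most $\sigma^2$.

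A \emph{layer} is a set of edges of $G$, and its \emph{pieces} are its connected components with at least one edge. For layer $\ell$, let $A_\ell$ be its weighted adjacency matrix, $k^\ell=A_\ell\one$ and $D_\ell=\operatorname{diag}(k^\ell)$. Given $Y$, we form $Y^\ell$ by subtracting on each piece the $k^\ell$-weighted mean of the rows, and setting the rows outside the pieces to zero. If the layers partition $E$, then
\begin{equation}\label{eq:energy}
\En(Y)=\sum_\ell\bigl(\langle Y^\ell,D_\ell Y^\ell\rangle-\langle Y^\ell,A_\ell Y^\ell\rangle\bigr).
\end{equation}
The next lemma is a standard consequence of (T4).

\begin{lemma}\label{lem:layers}
In time $\Ot(n^2)$ one can partition $E$ into $\lesssim1$ layers such that, for every $Y$,
\begin{equation}\label{eq:poincare}
\sum_{\ell,v}k_v^\ell\|Y_v^\ell\|_2^2\lesssim\En(Y),
\qquad
\sum_{\ell,v}k_v^\ell\|Y_v^\ell\|_1^2\lesssim\Va(Y).
\end{equation}
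If $G$ is a graph, one also obtains numbers $d_1\ge d_2\ge\dots\ge1$ such that every vertex of a piece of layer $\ell$ has $k_v^\ell\ge d_\ell$, and the layers $\ell,\ell+1,\dots$ together have $\lesssim nd_\ell$ edges.
\end{lemma}

\begin{proof}
Split $E$ into $O(\log n)$ classes in which conductances agree within a factor $2$, and treat each class as an unweighted graph. Suppose that $h$ edges of the class remain. Repeatedly set aside a vertex of degree less than $h/(2n)$, together with its edges. At least $h/2$ edges survive. Apply (T4) to them with $\phi=\Theta(\log^{-3}n)$, chosen so that at most half are cut. The edges inside the parts form the next layer.

This layer has at least $h/4$ edges, so each class yields $O(\log n)$ layers. Taking $S$ to be a single vertex in (T4) shows that $d_\ell=\max\{1,\phi h/(2n)\}$ has the stated properties.

Now fix a piece. Let $(v_i)$ be the stationary lazy random walk on it, with stationary law $p$. The weighted Cheeger constant of the piece is at least $\phi/2$. By Cheeger's inequality there is $t\lesssim1$ such that $\Pr(v_0=u,v_t=v)\ge p_up_v/2$ for all $u,v$ in the piece. For any norm, convexity and the triangle inequality give
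\[
\sum_vp_v\|Y^\ell_v\|^2\le\sum_{u,v}p_up_v\|Y_u-Y_v\|^2
\le2\,\Ex\|Y_{v_0}-Y_{v_t}\|^2\le2t^2\,\Ex\|Y_{v_0}-Y_{v_1}\|^2 .
\]
Multiplying by the total degree of the piece and summing over all pieces proves~\eqref{eq:poincare}.
\end{proof}

\section{Localization bounds and the structure of potentials}\label{sec:structure}

By~\eqref{eq:K}, every factorization $D-kk^\top/\vol(V)=XX^\top$ gives $K=\En(L^\#X)$. In this section we construct one for which the larger quantity $\Va(L^\#X)$ is also $\lesssim K$. We then describe $L^\#X$ more precisely on the dense layers of a graph.

When $B_1$ and $B_2$ are both the incidence matrix of the network itself, the following statement is the theorem of~\cite{SRS}. We need it for pairs of vertices that are not edges.

\begin{proposition}\label{prop:local}
Let $L'$ be the Laplacian of a network with $\nu\le n^{O(1)}$ vertices, whose nonzero eigenvalues lie in $[n^{-O(1)},n^{O(1)}]$. Let $B_1,B_2$ be incidence matrices with $B_i^\top B_i\preceq L'$. Then the entrywise absolute value of $B_1L'^\#B_2^\top$ has spectral norm $O(\log^2n)$. Consequently, for every $F$,
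\[
\|B_1L'^\#B_2^\top F\|_{1,2}\lesssim\|F\|_{1,2}.
\]
\end{proposition}

\begin{proof}
Let $x,y$ be nonnegative unit vectors indexed by the rows of $B_1,B_2$. Identify each row with its pair of vertices, and put
\[
\mu_v=\frac1\nu+\sum_{e\ni v}x_e^2+\sum_{e\ni v}y_e^2,\qquad
D_\mu=\operatorname{diag}(\mu),\qquad Q_t=(D_\mu+tL')^{-1}.
\]
Then $\sum_v\mu_v=5$. Diagonalizing $D_\mu^{-1}L'$ and using $\int_0^\infty(1+t\lambda)^{-2}dt=1/\lambda$, we get $B_1L'^\#B_2^\top=\int_0^\infty B_1Q_tD_\mu Q_tB_2^\top\,dt$. Hence
\begin{equation}\label{eq:integral}
x^\top|B_1L'^\#B_2^\top|\,y\le\int_0^\infty\sum_v\mu_v\,\bigl(x^\top|B_1Q_te_v|\bigr)\bigl(y^\top|B_2Q_te_v|\bigr)\,dt .
\end{equation}

Fix $t$ and $v$, and let $f=Q_te_v$. The maximum principle gives $f\ge0$. Summing the equations $(D_\mu+tL')f=e_v$ gives $\mu^\top f=1$, so $f\le\nu$. Put $g=f+\one$, and apply functions to it entrywise. Since $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$,
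\[
4t\,\sqrt g^{\,\top}L'\sqrt g\le t(\log g)^\top L'f=\log g_v-(\log g)^\top D_\mu f\le\log(\nu+1).
\]
Write $f_u-f_w=(\sqrt{g_u}-\sqrt{g_w})(\sqrt{g_u}+\sqrt{g_w})$. By Cauchy--Schwarz and $\mu^\top g=6$,
\[
x^\top|B_1f|\le\|B_1\sqrt g\|_2\,(2\mu^\top g)^{1/2}\le\bigl(3\log(\nu+1)/t\bigr)^{1/2}.
\]
The same holds for $y$ and $B_2$. So the integrand in~\eqref{eq:integral} is at most $15\log(\nu+1)/t$.

The integrand is also at most $\sum_v\mu_ve_v^\top Q_tL'Q_te_v=\sum_i\lambda_i(1+t\lambda_i)^{-2}$, where the $\lambda_i$ are the nonzero eigenvalues of $D_\mu^{-1}L'$. These lie in $[n^{-C},n^C]$ for some constant $C$. Thus the ranges $t<n^{-C}/\nu$ and $t>\nu n^C$ each contribute at most $1$, and the range between them contributes $O(\log^2n)$.

Finally, the vector of $\ell_1$ norms of the rows of $B_1L'^\#B_2^\top F$ is bounded entrywise by $|B_1L'^\#B_2^\top|$ applied to the corresponding vector for $F$.
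\end{proof}

We apply this with $B_2$ the incidence matrix of a rooted tree on $V$, which need not be a subgraph of $G$. For a vertex $w$ other than the root, let $b_w=e_w-e_{\operatorname{parent}(w)}$, and let $V_w$ consist of $w$ and its descendants.

\begin{lemma}\label{lem:tree}
In time $\Ot(n^2)$ one can construct a rooted tree on $V$ and numbers $\gamma_w>0$ such that
\[
\sum_w\gamma_wb_wb_w^\top\preceq L,\qquad \sum_w\frac{\vol(V_w)}{\gamma_w}\lesssim K .
\]
\end{lemma}

\begin{proof}
Choose the root $o$ to minimize $\sum_vk_v\bar R(v,o)$. By~\eqref{eq:K}, the minimum is at most $4K$. For $\rho$ a power of two, let $S_\rho=\{v\ne o:\rho/2<\bar R(v,o)\le\rho\}$. Only $O(\log n)$ of these sets are nonempty, and $\sum_\rho\rho\vol(S_\rho)\le8K$. We attach each of them to $o$ separately, in stages, starting from $W=S_\rho$.

In one stage, apply (T3) to $W\cup\{o\}$. This gives a Laplacian $L_W\preceq2L$ with at most $\Delta|W|$ edges, where $1\le\Delta\lesssim1$. Each $v\in W$ has weighted degree at least $1/(2\rho)$ in $L_W$, because its resistance to $o$ there is at most $2\rho$. At least half of the vertices of $W$ have at most $4\Delta$ neighbours. Among them, greedily choose an independent set $W'$ of size at least $|W|/(10\Delta)$.

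For $w\in W'$, let its parent be the other end of its heaviest edge in $L_W$. These edges are distinct and have conductance at least $1/(8\Delta\rho)$. Therefore
\[
\sum_{w\in W'}b_wb_w^\top\preceq16\Delta\rho\,L .
\]
Remove $W'$ from $W$ and repeat until $W$ is empty.

There are $O(\Delta\log n)$ stages for each $\rho$. The parent of a vertex is either $o$ or is removed at a later stage, so we obtain a tree of depth $\lesssim1$. Let $s\lesssim1$ be the total number of stages, and put $\gamma_w=1/(16\Delta s\rho)$ for $w\in S_\rho$. Summing over the stages gives the first inequality. The depth bound gives $\sum_{w\in S_\rho}\vol(V_w)\lesssim\vol(S_\rho)$, and the second inequality follows.
\end{proof}

\begin{proposition}\label{prop:factor}
In time $\Ot(n^2)$ one can compute an $n\times(n-1)$ matrix $U$ with $O(n\log n)$ nonzero entries, whose columns are an orthonormal basis of $(D^{1/2}\one)^\perp$, with the following property. The matrix $X=D^{1/2}U$ can be written as
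\begin{equation}\label{eq:X}
X=B_0^\top F_0,\qquad B_0^\top B_0\preceq L,\qquad \|F_0\|_{1,2}^2\lesssim K,
\end{equation}
where $B_0$ is an incidence matrix. Moreover, $Y^*=L^\#X$ satisfies
\[
\En(Y^*)=K,\qquad\Va(Y^*)\lesssim K .
\]
\end{proposition}

\begin{proof}
List the vertices in depth-first order of the tree from Lemma~\ref{lem:tree}, so that every $V_w$ is an interval. Bisect the list recursively down to single vertices. For each of the $n-1$ intervals $I$ that is split, say into $I_1$ and $I_2$, let $X$ have the column
\[
x_I=\Bigl(\frac{\vol(I_1)\vol(I_2)}{\vol(I)}\Bigr)^{1/2}
D\Bigl(\frac{\one_{I_1}}{\vol(I_1)}-\frac{\one_{I_2}}{\vol(I_2)}\Bigr).
\]
The vectors $D^{-1/2}x_I$ are weighted Haar vectors. They are orthonormal and orthogonal to $D^{1/2}\one$, and they have $O(n\log n)$ nonzero entries in total. Hence $XX^\top=D-kk^\top/\vol(V)$, and $\En(Y^*)=K$.

The entries of $x_I$ sum to zero, so $x_I=\sum_w\eta_{wI}b_w$ with $\eta_{wI}=\one_{V_w}^\top x_I$. This coefficient vanishes unless $I$ meets both $V_w$ and its complement. For fixed $w$, that happens for at most two intervals at each depth of the bisection. Also $\sum_I\eta_{wI}^2=\one_{V_w}^\top XX^\top\one_{V_w}\le\vol(V_w)$. Thus
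\[
\Bigl(\sum_I|\eta_{wI}|\Bigr)^2\le2\lceil\log_2n\rceil\vol(V_w).
\]
Let $B_0$ have rows $\sqrt{\gamma_w}\,b_w^\top$, and let $(F_0)_{wI}=\eta_{wI}/\sqrt{\gamma_w}$. Lemma~\ref{lem:tree} gives~\eqref{eq:X}. The bound on $\Va(Y^*)$ is Proposition~\ref{prop:local} with $B_2=B_0$ and with $B_1$ having rows $\sqrt{c_{uv}}\,b_{uv}^\top$, $uv\in E$.
\end{proof}

From now on $U$, $X$ and $Y^*$ are fixed. A layer of large minimum degree has few pieces. For graphs, we use this to write $Y^*$ as the sum of a matrix of low rank, a matrix of small $\ell_1$ norm on the layer, and a matrix of small energy. For a vector $y$ put
\[
|y|_{1,\ell}=\sum_vk_v^\ell|y_v|,\qquad |y|_{2,\ell}^2=\sum_vk_v^\ell y_v^2 .
\]
The letter $\Gamma$ denotes a factor $2^{O(\sqrt{\log n})}$, which may change from line to line.

\begin{proposition}\label{prop:dense}
Let $G$ be a graph, let $r\ge1$, and let $\ell$ be a layer with $d:=d_\ell>r$. In time $\Ot(n^2)$ one can compute a matrix $H$ with $\lesssim n/d$ columns and a matrix $\Theta$ with $\lesssim n$ nonzero entries such that
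\[
(Y^*-H\Theta)U^\top=S+N
\]
for some $n\times n$ matrices $S,N$ with
\[
\sum_v|Se_v|_{1,\ell}^2\le\Gamma nd,\qquad\En(N)\le\Gamma K/r .
\]
\end{proposition}

\begin{proof}
Let $\mathcal W$ be the set of pieces of the layers $1,\dots,\ell$. Each has more than $d$ vertices, so $p:=|\mathcal W|\lesssim n/d$. Let $k^W$ be the degree vector of the piece $W$, and put
\[
D'=D_1+\dots+D_\ell,\qquad
C=D'-\sum_{W\in\mathcal W}\frac{k^W(k^W)^\top}{\one^\top k^W}.
\]
By (T2), compute a network $\tilde G$ with $\Ot(nr)$ edges and Laplacian $\tilde L$, taking $\delta=1/(2\sqrt r)$. Then $L\preceq2\tilde L$ and $\En(Y^*-\tilde L^\#X)\le K/r$. Since $y^\top Cy=\sum_{i\le\ell}|y^i|_{2,i}^2$, inequality~\eqref{eq:poincare} gives $0\preceq C\preceq\Lambda\tilde L$ for a known $\Lambda$ with $1\le\Lambda\lesssim1$.

\emph{Step 1: extrapolation.}
Let $\kappa=\lceil\sqrt{\log_2n}\rceil$ and $\eta=4^{-\kappa}/(\kappa\Lambda)$. For $0\le x\le\eta\Lambda$, partial fractions give
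\[
0\le\sum_{i=0}^\kappa\binom\kappa i\frac{(-1)^i}{1+ix}
=\frac{\kappa!\,x^\kappa}{\prod_{i=1}^\kappa(1+ix)}\le(\kappa\eta\Lambda)^\kappa\le n^{-2}.
\]
Apply this to the generalized eigenvalues of $(\eta C,\tilde L)$ on $\one^\perp$. With $a_i=(-1)^{i-1}\binom\kappa i$ and $L_t=\tilde L+tC$, and since $r<n$, we obtain
\begin{equation}\label{eq:extrap}
\En\Bigl(Y^*-\sum_{i=1}^\kappa a_iL_{i\eta}^\#X\Bigr)=O(K/r),\qquad\sum_{i=1}^\kappa|a_i|\le2^\kappa .
\end{equation}

\emph{Step 2: one new vertex for each piece.}
Fix $t\in\{\eta,2\eta,\dots,\kappa\eta\}$. Form a network $G_t$ from $\tilde G$ by adding, for each $W\in\mathcal W$, a \emph{centre} joined to every $v\in W$ with conductance $tk_v^W$. Let $\hat L_t$ be its Laplacian. Its Schur complement onto $V$ is $L_t$, and its nonzero eigenvalues lie in $[n^{-O(1)},n^{O(1)}]$.

Pad $X$ with zeros. Let $Y_t$ and $Z_t$ be the restrictions of $\hat L_t^\#X$ to $V$ and to the centres. Then $Y_t=L_t^\#X$ up to a constant in each column. The equations at the vertices of $V$ give
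\begin{equation}\label{eq:split}
Y_t=M_tX+J_tZ_t,\qquad M_t=(\tilde L+tD')^{-1},
\end{equation}
where $J_tz=tM_t\sum_Wz_Wk^W$ is the harmonic extension from the centres. We have $M_t\ge0$ entrywise, $tM_tD'\one=\one$ and $J_t\one=\one$.

\emph{Step 3: the low-rank part.}
If $p=1$, then $J_tZ_t$ has constant columns and we take $H_t$ and $\Theta_t$ to be zero. Otherwise, apply (T3) to the centres of $G_t$. Write the result as $B^\top B$, where $B$ is an incidence matrix with $\lesssim p$ rows. Both $B^\top B$ and $B_0^\top B_0$, padded with zeros, are dominated by $2\hat L_t$. Proposition~\ref{prop:local} and~\eqref{eq:X} therefore give $\|BZ_t\|_{1,2}^2\lesssim K$.

In each row of $BZ_t$, keep the entries whose modulus exceeds $1/r$ times the $\ell_1$ norm of the row. The resulting matrix $\Theta_t$ has $\lesssim pr\lesssim n$ nonzero entries, and
\[
\|BZ_t-\Theta_t\|_F^2\le\|BZ_t\|_{1,2}^2/r\lesssim K/r .
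\]
Put $H_t=J_t(B^\top B)^\#B^\top$. Then $J_tZ_t=H_tBZ_t$ up to column constants. Given a vector $x$, let $z=(B^\top B)^\#B^\top x$. The harmonic extension of $z$ has energy at most $2\|Bz\|_2^2\le2\|x\|_2^2$ in $G_t$, so $\En(H_tx)\le4\|x\|_2^2$. It follows that
\begin{equation}\label{eq:lowrank}
\En(J_tZ_t-H_t\Theta_t)\lesssim K/r .
\end{equation}

The matrices $H_t$ and $BZ_t=(\hat L_t^\#B^\top)^\top X$ are obtained from $\lesssim p$ systems, each with $\Ot(nr)$ nonzero entries. This takes time $\Ot(pnr)=\Ot(n^2)$. All the matrices involved have polynomially bounded norms and pseudoinverse norms. So (T1) computes every entry to within $n^{-C'}$, for any constant $C'$ we choose, and for large $C'$ the bounds of this step hold for the computed matrices.

By concatenation, define $H$ and $\Theta$ so that $H\Theta=\sum_ia_iH_{i\eta}\Theta_{i\eta}$. Put $S=\sum_ia_iM_{i\eta}XU^\top$ and $N=(Y^*-H\Theta)U^\top-S$. Right multiplication by $U^\top$ preserves energy. Thus \eqref{eq:extrap}, \eqref{eq:split} and~\eqref{eq:lowrank} give $\En(N)\lesssim4^\kappa K/r$.

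\emph{Step 4: the $\ell_1$ part.}
For fixed $t$ let $g_v=t|M_te_v|_{1,\ell}=t(M_tk^\ell)_v$. Since $0\le k^\ell\le D'\one$, we have $0\le g_v\le1$. The symmetry of $M_t$ gives $\one^\top D'g=\one^\top k^\ell$. By Lemma~\ref{lem:layers},
\[
\sum_vk_vg_v^2\le\one^\top D'g+\tr(D-D')=\sum_{i\ge\ell}\one^\top k^i\lesssim nd .
\]
Column $v$ of $XU^\top$ is $\sqrt{k_v}(e_v-\pi)$. By convexity,
\[
\sum_vk_v|M_t(e_v-\pi)|_{1,\ell}^2\le4\sum_vk_v|M_te_v|_{1,\ell}^2\lesssim nd/\eta^2 .
\]
The triangle inequality now gives $\sum_v|Se_v|_{1,\ell}^2\lesssim4^\kappa\eta^{-2}nd\le\Gamma nd$.
\end{proof}

\section{Approximating Kemeny's constant via sampled potentials}\label{sec:algorithm}

We fix an integer budget $T$ with $n^2\le T\le n^3$. The algorithm first computes explicit approximations of $Y^*$ and then estimates their energies. Multiplying $L$ by an $n\times n$ matrix exactly is too expensive, so we sample the product.

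\begin{lemma}\label{lem:product}
Let $Y$ have at most $n$ columns, and let $T'\ge n^2$. In time $\Ot(T')$ one can compute a random matrix $LY+\Xi$ such that $\one^\top\Xi=0$, $\Ex\,\Xi=0$ and, for every fixed $F$,
\[
\Ex\langle F,\Xi\rangle^2\lesssim\frac{\En(F)\,\En(Y)}{T'},\qquad
\Ex\langle\Xi,L^\#\Xi\rangle\lesssim\frac{n\,\Va(Y)}{T'} .
\]
\end{lemma}

\begin{proof}
Column $j$ of $LY$ equals $\sum_{\ell,v}Y^\ell_{vj}\sum_u(A_\ell)_{vu}b_{vu}$. Put
\[
L_{\ell v}=\sum_u(A_\ell)_{vu}b_{vu}b_{vu}^\top,\qquad
\lambda_{\ell v}=\sum_u(A_\ell)_{vu}\bar R(v,u)\ge\tr(L^\#L_{\ell v}).
\]
Then $\sum L_{\ell v}=2L$, and $\sum\lambda_{\ell v}\le4n$ by Foster's identity.

For each triple $i=(\ell,v,j)$ with $Y^\ell_{vj}\ne0$, let $a_i=k_v^\ell(Y^\ell_{vj})^2$ and $\psi_i=\sqrt{\lambda_{\ell v}a_i}$. Let $a$ and $\psi$ be their sums. By~\eqref{eq:poincare} and Cauchy--Schwarz,
\[
a\lesssim\En(Y),\qquad\psi^2\le4n\sum_{\ell,v}k_v^\ell\|Y_v^\ell\|_1^2\lesssim n\Va(Y).
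\]
For the triple $i$, draw $s_i=\lceil T'a_i/a+T'\psi_i/\psi\rceil$ neighbours $u$ of $v$ with probabilities $(A_\ell)_{vu}/k_v^\ell$. Add the average of the vectors $k_v^\ell Y^\ell_{vj}b_{vu}$ to column $j$. All draws are independent, and there are $2T'+\Ot(n^2)$ of them at most.

The result is unbiased, and the triple $i$ contributes covariance at most $(a_i/s_i)L_{\ell v}$ to its column. So the columns of $\Xi$ are independent with covariance at most $(2a/T')L$, which is the first bound. Also $\Ex\langle\Xi,L^\#\Xi\rangle\le\sum_i\psi_i^2/s_i\le\psi^2/T'$, which is the second.
\end{proof}

Let $P$ be the operator from (T2). Using fresh samples from Lemma~\ref{lem:product} at each step, we run the iteration
\begin{equation}\label{eq:iteration}
Y^{(0)}=0,\qquad Y^{(i+1)}=Y^{(i)}+P\bigl(X-(LY^{(i)}+\Xi_i)\bigr).
\end{equation}

\begin{proposition}\label{prop:iteration}
For a suitable $T'\lesssim T$, the matrix $Y$ obtained after $s=\lceil\log_2(2T)\rceil$ steps of~\eqref{eq:iteration} is computed in time $\Ot(T)$ and satisfies, for every fixed $F$,
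\[
\Ex\,\En(Y-Y^*)\le\frac{nK}T,\qquad
\Ex\langle F,L(Y-Y^*)\rangle^2\lesssim\frac{\En(F)\,K}T .
\]
\end{proposition}

\begin{proof}
Let $\Delta_i=Y^{(i)}-Y^*$. Then $\En(\Delta_0)=K$ and $\Delta_{i+1}=(I-PL)\Delta_i-P\Xi_i$. In the energy seminorm, $I-PL$ has norm at most $1/4$ and $PL$ has norm at most $5/4$.

We have $\Va(Y^{(i)})\le2\Va(Y^*)+2n\En(\Delta_i)$. By Proposition~\ref{prop:factor} and Lemma~\ref{lem:product}, there is a known $\Lambda$ with $1\le\Lambda\lesssim1$, independent of $T'$, such that
\[
\Ex\bigl[\langle\Xi_i,L^\#\Xi_i\rangle\mid Y^{(i)}\bigr]\le\frac{\Lambda n}{T'}\bigl(K+n\En(\Delta_i)\bigr).
\]
Take $T'=8\Lambda T$. Since $\Xi_i$ has conditional mean zero and $T\ge n^2$,
\[
\Ex\,\En(\Delta_{i+1})\le\frac1{16}\Ex\,\En(\Delta_i)+2\,\Ex\langle\Xi_i,L^\#\Xi_i\rangle
\le\frac12\Ex\,\En(\Delta_i)+\frac{nK}{4T}.
\]
Hence $\Ex\,\En(\Delta_i)\le2^{-i}K+nK/(2T)$. This proves the first bound, and shows that $\Ex\,\En(Y^{(i)})=O(K)$ for all $i$.

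Unrolling the recurrence gives
\[
\langle F,L\Delta_s\rangle=\langle F,L(I-PL)^s\Delta_0\rangle-\sum_{i<s}\bigl\langle PL(I-PL)^{s-1-i}F,\Xi_i\bigr\rangle .
\]
The first term is deterministic, and its square is at most $16^{-s}\En(F)K$. The other terms are martingale differences. By Lemma~\ref{lem:product}, each has second moment $\lesssim\En(F)K/T$. Adding the second moments proves the second bound.
\end{proof}

Let $Y,Y'$ be two independent outputs of the iteration, and put $Y_\pm=(Y\pm Y')/2$. Since $LY^*=X$ and $\En(Y^*)=K$, expanding gives
\begin{equation}\label{eq:identity}
K=2\langle X,Y_+\rangle-\En(Y_+)+\En(Y_-)+\langle Y-Y^*,L(Y'-Y^*)\rangle .
\end{equation}
The first two terms are the variational expression used in~\cite{ACEJS}, and the third corrects its bias. Conditioning on $Y$ and applying both parts of Proposition~\ref{prop:iteration}, we find
\begin{equation}\label{eq:cross}
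\Ex\langle Y-Y^*,L(Y'-Y^*)\rangle^2\lesssim nK^2/T^2 .
\end{equation}

We therefore drop the last term of~\eqref{eq:identity} and estimate the two energies. In~\eqref{eq:energy}, the terms with $D_\ell$ are computed exactly in time $\Ot(n^2)$. The next two lemmas handle the terms with $A_\ell$.

\begin{lemma}\label{lem:rows}
Let $w$ be a symmetric nonnegative $n\times n$ matrix with $h$ nonzero entries, which sum to $\sigma$. Let $Z$ have $n$ rows, each of $\ell_1$ norm at most $1$, and at most $n$ columns. Then $\langle Z,wZ\rangle$ can be estimated
\begin{enumerate}
\item[(a)] with error $\sigma/(r\sqrt T)$ in time $\Ot(T+hr)$, for any $r\ge1$;
\item[(b)] with error $2\sigma\sqrt n\,(qT)^{-3/4}$ in time $\Ot(T+\MM(n,q))$, for any integer $1\le q\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the following unbiased estimate of an expression $\langle F,wF'\rangle$. Draw $(u,v)$ with probability $w_{uv}/\sigma$, and then $j$ with probability $|F_{uj}|/\|F_u\|_1$. Record $\sigma\|F_u\|_1\sgn(F_{uj})F'_{vj}$, or zero if $F_u=0$. Average $T$ independent records. With prefix sums this takes time $\Ot(T)$.

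Given $r$, write $Z=Z^>+Z^\le$, where $Z^>$ holds the entries of modulus greater than $1/r$. Each row of $Z^>$ has at most $r$ nonzero entries, and $\|Z_v^\le\|_2^2\le1/r$.

(a) The terms $w_{uv}Z_{uj}Z_{vj}$ that involve an entry of $Z^>$ can be added up in time $O(n^2+hr)$. Estimate $\langle Z^\le,wZ^\le\rangle$ as above. Each record has modulus at most $\sigma/r$.

(b) The column norms $\mu_j=\sum_v|Z_{vj}|$ sum to at most $n$, so at most $q$ of them exceed $n/q$. Compute the contribution of those columns exactly, in time $O(\MM(n,q))$, and remove them. Now take $r=\sqrt{qT}/n$. The sum $\langle Z^>,wZ^>\rangle$ can be enumerated, because it has at most $\sum_j(r\mu_j)^2\le r^2n^2/q=T$ terms.

What remains is $\langle F,wZ^\le\rangle$, where $F=2Z^>+Z^\le$ has rows of $\ell_1$ norm at most $2$. Let $\Omega$ have one row for each column of $Z$ and $q$ columns. Independently in each row, place a random sign in a uniformly random position and zeros elsewhere. Then
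\[
\langle F,wZ^\le\rangle=\langle F\Omega,wZ^\le\Omega\rangle-\langle F,wF'\rangle,
\qquad F'=Z^\le(\Omega\Omega^\top-I).
\]
The first term is computed exactly in time $O(\MM(n,q))$, and $F'$ is formed in time $O(n^2)$. Estimate the second term by sampling.

The diagonal of $\Omega\Omega^\top-I$ vanishes and the signs are independent. So $\Ex(F'_{vj})^2\le\|Z_v^\le\|_2^2/q\le1/(rq)$. The law of $(u,v,j)$ does not depend on $\Omega$, and the estimate is unbiased for each $\Omega$. Its mean square error is therefore at most $4\sigma^2/(rqT)=4\sigma^2n(qT)^{-3/2}$.
\end{proof}

To apply this lemma to a layer, we normalize the rows. Put $\beta_v=\|Y_v^\ell\|_1$, $w_{uv}=(A_\ell)_{uv}\beta_u\beta_v$, and $Z_v=Y_v^\ell/\beta_v$, with $Z_v=0$ if $\beta_v=0$. By~\eqref{eq:poincare},
\begin{equation}\label{eq:normalize}
\langle Y^\ell,A_\ell Y^\ell\rangle=\langle Z,wZ\rangle,\qquad
\sigma\le\sum_vk_v^\ell\beta_v^2\lesssim\Va(Y).
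\end{equation}
For the dense layers of a graph we use the decomposition in Proposition~\ref{prop:dense}. Its parts $S$ and $N$ are never computed, so the estimator must work without knowing them.

\begin{lemma}\label{lem:columns}
Let $G$ be a graph, $\ell$ a layer and $d=d_\ell$. Given an $n\times n$ matrix $Z$, one can estimate $\langle Z,A_\ell Z\rangle$ in time $\Ot(T)$ with error
\[
\frac{O(1)}{\sqrt T}\ \min_{Z=S+N}\ \sum_j\Bigl(\frac{|Se_j|_{1,\ell}^2}{d^2}+|Ne_j|_{2,\ell}^2\Bigr).
\]
\end{lemma}

\begin{proof}
Ignore the vertices outside the pieces, and then any zero columns. For a column $z$ and a splitting $z=x+y$, call $|x|_{1,\ell}/d+|y|_{2,\ell}$ its \emph{value}. By sorting, find the splitting of least value among those in which $x$ consists of the entries of $z$ whose modulus exceeds some threshold.

This is within a factor $9$ of the best splitting. Indeed, suppose that $z=x+y$ has value $\theta$, and let $\lambda=\theta/d$. Entrywise, $\min\{\lambda|z|,z^2\}\le2\lambda|x|+4y^2$. Summing with weights $k_v^\ell$ shows that the splitting $z=x'+y'$ at threshold $\lambda$ satisfies $\lambda|x'|_{1,\ell}+|y'|_{2,\ell}^2\le6\theta^2$. Its value is thus at most $9\theta$.

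Now let $z=x+y$ be the splitting that we found, with $a=|x|_{1,\ell}/d$ and $b=|y|_{2,\ell}$. We sample the three parts of $z^\top A_\ell z$ as follows, omitting any part with a zero factor. Neighbours are taken in the layer.
\begin{itemize}
\item For $x^\top A_\ell x$, draw $u$ and $v$ independently with probabilities proportional to $|x|$. Record $\|x\|_1^2\sgn(x_ux_v)(A_\ell)_{uv}$. Its modulus is at most $\|x\|_1^2\le a^2$.

\item For $x^\top A_\ell y$, draw $u$ with probability proportional to $k_u^\ell|x_u|$, and a uniform neighbour $v$. Record $|x|_{1,\ell}\sgn(x_u)y_v$. Each $v$ has probability at most $1/d$, so the second moment is at most $a^2d\|y\|_2^2\le a^2b^2$.

\item For $y^\top A_\ell y$, draw $u$ with probability proportional to $k_u^\ell y_u^2$, and a uniform neighbour $v$. Record $2b^2y_uy_v/(y_u^2+y_v^2)$. Its modulus is at most $b^2$.
\end{itemize}
All three records are unbiased. For the third, the two orientations of an edge $uv$ together contribute $2y_uy_v$ to the mean. So we obtain an unbiased sample of $z^\top A_\ell z$ with second moment at most $(a+b)^4$.

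Let $\theta_j$ be the value found for column $j$, and let $\Sigma=\sum_j\theta_j^2$. Average $\lceil T\theta_j^2/\Sigma\rceil$ independent samples for column $j$. The total variance is at most $\Sigma^2/T$, and $\Sigma$ is at most $162$ times the minimum in the statement.
\end{proof}

Algorithm~\ref{alg} assembles these steps. Version~(a) is for graphs, and version~(b) is for networks.

\begin{algorithm}[ht]
\caption{$\widehat K=\textsf{SampledKemeny}(G,T)$.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$, an integer $n^2\le T\le n^3$, and in version (b) an integer $1\le q\le n$.
\State Compute the layers, $\bar R$, $P$, $U$ and $X$. Set $r=\sqrt{T/n}$.
\State In version (a), compute $H,\Theta$ by Proposition~\ref{prop:dense} for each layer with $d_\ell>r$.
\State Run~\eqref{eq:iteration} twice independently, and form $Y_+$ and $Y_-$.
\For{each layer $\ell$ and each sign}
\State In version (a), estimate $\langle Y_\pm^\ell,A_\ell Y_\pm^\ell\rangle$ by Lemma~\ref{lem:rows}(a) if $d_\ell\le r$. Otherwise use~\eqref{eq:deflate} and Lemma~\ref{lem:columns}.
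\State In version (b), estimate it by Lemma~\ref{lem:rows}(b).
\EndFor
\State Insert the estimates into~\eqref{eq:energy} to get $\widehat\En_+$ and $\widehat\En_-$.
\State \textbf{Return} $\widehat K=2\langle X,Y_+\rangle-\widehat\En_++\widehat\En_-$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:error}
With probability at least $4/5$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] If $G$ is a graph, version~(a) takes time $\Ot(T)$ and
\[
|\widehat K-K|\le2^{O(\sqrt{\log n})}\,\frac{\sqrt n}{T}\,K .
\]
\item[(b)] If $G$ has conductances in $[1,n^{C_0}]$, version~(b) takes time $\Ot(T+\MM(n,q))$ and
\[
|\widehat K-K|\lesssim\Bigl(\frac{\sqrt n}{T}+\frac{\sqrt n}{(qT)^{3/4}}\Bigr)K .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Preprocessing fails with probability at most $1/20$. By~\eqref{eq:cross} and Markov's inequality, the last term of~\eqref{eq:identity} has modulus $\lesssim K\sqrt n/T$, except with probability $1/20$. By Proposition~\ref{prop:iteration}, both $\En(Y-Y^*)$ and $\En(Y'-Y^*)$ are at most $40nK/T$, except with probability $1/20$. Condition on outcomes for which none of these failures occurs. Then
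\begin{equation}\label{eq:good}
\En(Y_+-Y^*)\le\frac{40nK}T,\qquad\En(Y_-)\le\frac{40nK}T,\qquad\Va(Y_\pm)\lesssim K .
\end{equation}
The last bound follows from $\Va(Y^*)\lesssim K$, $\Va\le n\En$ and $T\ge n^2$.

There are $\lesssim1$ layer estimates. It suffices to show that each meets the claimed time and error bounds. The triangle inequality and Markov's inequality then bound their total deviation, except with probability $1/20$.

In version (b), this follows directly from~\eqref{eq:normalize}, \eqref{eq:good} and Lemma~\ref{lem:rows}(b).

In version (a), note that $nr^2=T$ and $1/(r\sqrt T)=\sqrt n/T$. A layer with $d_\ell\le r$ has $\lesssim nr$ edges. For such a layer, Lemma~\ref{lem:rows}(a) takes time $\Ot(T)$ and has error $\lesssim K\sqrt n/T$.

Now let $d=d_\ell>r$. For $Y_+$, put $Z=(Y_+^\ell-H^\ell\Theta)U^\top$. Since $U^\top U=I$,
\begin{equation}\label{eq:deflate}
\langle Y_+^\ell,A_\ell Y_+^\ell\rangle
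=\langle Z,A_\ell Z\rangle+\bigl\langle2Y_+^\ell-H^\ell\Theta,\ (A_\ell H^\ell)\Theta\bigr\rangle .
\end{equation}
The layer has $\lesssim nd$ edges and $H$ has $\lesssim n/d$ columns, so $A_\ell H^\ell$ costs $\Ot(n^2)$. The matrices $\Theta$ and $U$ have $\lesssim n$ nonzero entries. Hence $Z$ and the second term of~\eqref{eq:deflate} are computed exactly in time $\Ot(n^2)$.

Centring commutes with right multiplication. With $S$ and $N$ from Proposition~\ref{prop:dense}, we therefore have
\[
Z=S^\ell+N_1^\ell,\qquad N_1=N+(Y_+-Y^*)U^\top .
\]
By~\eqref{eq:good} and $n/T\le1/r$, we have $\En(N_1)\le\Gamma K/r$. Centring at most doubles $|\cdot|_{1,\ell}$. Using~\eqref{eq:poincare} for $N_1$, and then $d>r$ and $K\ge(n-1)/2$, we get
\[
\sum_j\Bigl(\frac{|S^\ell e_j|_{1,\ell}^2}{d^2}+|N_1^\ell e_j|_{2,\ell}^2\Bigr)
\le\Gamma\Bigl(\frac nd+\frac Kr\Bigr)\le\frac{\Gamma K}r .
\]
Lemma~\ref{lem:columns} thus estimates $\langle Z,A_\ell Z\rangle$ with error $\Gamma K\sqrt n/T$. For $Y_-$ the same argument applies with $H\Theta=0$, $S=0$ and $N_1=Y_-U^\top$.
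\end{proof}

Choosing the budget gives the main result.

\begin{theorem}\label{thm:cost}
Let $G$ be a connected undirected network with $n$ vertices, and let $0<\epsilon<1$. With probability at least $1-1/n$, one can compute a number in $[(1-\epsilon)K(G),(1+\epsilon)K(G)]$ within the following times.
\begin{enumerate}
\item[(a)] If $G$ is an unweighted simple graph,
\[
\bigl(n^2+\sqrt n/\epsilon\bigr)\,2^{O(\sqrt{\log n})}.
\]
\item[(b)] If the ratio between any two conductances is at most $n^{O(1)}$, then for any integer $1\le q\le n$,
\[
\Ot\bigl(\MM(n,q)+n^{2/3}\epsilon^{-4/3}/q+\sqrt n/\epsilon\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), let $T$ be $n^2+\sqrt n/\epsilon$ times a sufficiently large factor $2^{O(\sqrt{\log n})}$. In (b), let $T$ be $n^2+n^{2/3}\epsilon^{-4/3}/q+\sqrt n/\epsilon$ times a sufficiently large power of $\log n$. If $T>n^3$, compute $K$ exactly from~\eqref{eq:K}. Otherwise, by Theorem~\ref{thm:error}, one run of Algorithm~\ref{alg} has relative error at most $\epsilon$ with probability at least $4/5$. Return the median of $O(\log n)$ independent runs, stopping any run that exceeds its time bound.
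\end{proof}

\begin{corollary}\label{cor:numbers}
With probability at least $1-1/n$, time $n^{2+o(1)}$ suffices for relative error $n^{-3/2}$ on graphs, and for relative error $n^{-1.24}$ on networks with polynomially bounded conductances. On such networks, relative error $n^{-3/2}$ takes time $O(n^{2.1})$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:cost}(a). By~\cite{VXXZ}, $\MM(n,\lceil n^{0.32}\rceil)=n^{2+o(1)}$ and $\MM(n,\lceil n^{0.6}\rceil)=O(n^{2.097})$. Apply part (b) with these two values of $q$. The middle term has exponent $\frac23+\frac43\cdot1.24-0.32=2$ in the first case, and $\frac23+2-0.6<2.07$ in the second.
\end{proof}

\subsection{Comparison with earlier bounds}\label{sec:compare}

We first explain the bound obtained from~\cite{CGPSSW}. For the root $o$ chosen in Lemma~\ref{lem:tree},
\[
K=\sum_vk_vR(v,o)-\vol(V)\,(\pi-e_o)^\top L^\#(\pi-e_o),
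\]
and the first sum is at most $4K$. So $n-1$ resistance estimates and one linear system suffice. Chu \emph{et al.} compute that many estimates in time $m^{1+o(1)}+n^{1+o(1)}\epsilon^{-3/2}$.

Table~\ref{tab} lists the exponents of $n$ for dense inputs, ignoring factors $n^{o(1)}$. At $\epsilon=1/n$, every earlier approximation bound in the table already exceeds the cost of exact inversion.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Relative error $\epsilon$ & $n^{-1/2}$ & $n^{-1}$ & $n^{-1.24}$ & $n^{-3/2}$\\
\hline
Sparsification \cite{ACEJS} & 3 & 4 & 4.48 & 5\\
Hutch++ \cite{BDKM,MMMW} & 2.5 & 3 & 3.24 & 3.5\\
Effective resistances \cite{CGPSSW} & 2 & 2.5 & 2.86 & 3.25\\
Exact inversion \cite{VXXZ} & 2.372 & 2.372 & 2.372 & 2.372\\
\hline
Theorem~\ref{thm:cost}(b), polynomial conductances & 2 & 2 & 2 & 2.1\\
Theorem~\ref{thm:cost}(a), unweighted & 2 & 2 & 2 & 2\\
\hline
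\end{tabular}
\caption{Upper bounds on the exponent of the running time when $m=\Theta(n^2)$.}\label{tab}
\end{table}

With $q=1$, Theorem~\ref{thm:cost}(b) gives time $\Ot(n^2)$ for all $\epsilon\ge1/n$ without fast matrix multiplication. For polynomially bounded conductances, it therefore improves the bound of~\cite{ACEJS} as soon as $1/\epsilon$ exceeds a fixed power of $\log n$. For constant $\epsilon$ our logarithmic factors are larger. In that case, running the estimator of~\cite{XSZKZ} on the sparsifier already reduces the cost on dense inputs to that of sparsification.

Our algorithm always takes at least $n^2$ operations, so on sparse inputs at moderate accuracy the earlier methods remain faster. The results are asymptotic and we report no experiments. We do not claim that the exponents $3/2$ and $1.24$ are optimal.

\end{document}
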